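# A Short Proof of the One-Shot Guarantee for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Wagner and Woodruff (NeurIPS 2021) proposed a data-driven sketch that splits the rows of a matrix $A$ into random blocks and samples one singular vector from each block. They showed that two such partitions, with $\mathrm{poly}(k,\epsilon^{-1},\log n)$ blocks each, yield a rank-$k$ approximation with additive error $\epsilon\|A\|_F^2$. We prove their theorem by a single variance computation. The proof also shows that one partition with $O(k/\epsilon)$ blocks suffices, which is optimal for this sketch up to a constant factor.

## 1 Introduction

Let $A\in\mathbb{R}^{n\times d}$ have rows $a_1^T,\ldots,a_n^T$, and let $k\le\min\{n,d\}$ be a target rank. We write $[M]_k$ for a best approximation of a matrix $M$ of rank at most $k$ in Frobenius norm, and abbreviate $A_k=[A]_k$.

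The algorithm of Sarlós, Clarkson and Woodruff [4, 11] approximates $A$ using a sketching matrix $S$ with few rows. It computes a matrix $Q$ whose columns are an orthonormal basis of the row-space of $SA$, and returns
$$\mathrm{SCW}(S,A)=[AQ]_kQ^T$$
(or $0$ if $SA=0$). Classically, $S$ is oblivious to the input. Indyk, Vakilian and Yuan [8] proposed learning it from data, and Indyk, Wagner and Woodruff [9] gave the following way to extract it from a single matrix.

**The one-shot sketch with $m$ blocks.**

1. Place each index $i\in\{1,\ldots,n\}$ in one of the sets $I_1,\ldots,I_m$, uniformly and independently. The block $B_j$ consists of the rows of $A$ indexed by $I_j$.
2. Take any SVD $B_j=\sum_\ell\beta_{j,\ell}\,w_{j,\ell}\,y_{j,\ell}^T$, listing only positive singular values. Independently for each block, draw an index $\ell$ with probability $p_{j,\ell}=\beta_{j,\ell}^2/\|B_j\|_F^2$.
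3. Let the $j$th row of $S\in\mathbb{R}^{m\times n}$ equal the sampled $w_{j,\ell}^T$ on the coordinates in $I_j$, and zero elsewhere.

A block that is empty or zero contributes nothing to $SA$, and we give it a zero row in $S$.

The main theorem of [9] (Theorem 2.1, restated as Theorem A.1 in its supplement) takes $S$ to be a stack of two one-shot sketches of $A$, with suitable sizes $m',m''=\mathrm{poly}(k,\epsilon^{-1},\log n)$. It asserts that with probability $0.99$,
$$\|A-\mathrm{SCW}(S,A)\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2.\tag{1}$$

### 1.1 Our Results

We give a short, elementary proof of a stronger statement.

**Theorem 1.1.** *Let $S$ be a one-shot sketch of $A$ with $m$ blocks, possibly with arbitrary rows appended. Then*
$$\mathbb{E}\,\|A-\mathrm{SCW}(S,A)\|_F^2\le\|A-A_k\|_F^2+\frac km\|A\|_F^2.$$
*Consequently, for all $\epsilon,\delta>0$, if $m\ge k/(\epsilon\delta)$ then eq. (1) holds with probability at least $1-\delta$.*

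**Corollary 1.2** (the theorem of [9], with fewer rows)**.** *Let $S$ be a stack of two one-shot sketches of $A$ with $m'$ and $m''$ blocks. If $m'+m''\ge200k/\epsilon$, then eq. (1) holds with probability at least $0.99$.*

*Proof.* The larger sketch has at least $100k/\epsilon$ blocks. Apply Theorem 1.1 to it with $\delta=0.01$, treating the other sketch as appended rows. □

Section 2 contains the entire proof of Theorem 1.1. Section 3, which is not needed for it, shows that the order $k/\epsilon$ cannot be improved.

### 1.2 Related Work

The only earlier proof we know of is the one in [9]. It sorts the rows into light, medium and heavy classes. Heavy rows are isolated by the partition. Light rows are treated with the projection-cost preserving sketches of [1] and an iterative argument that collects each top direction piece by piece. Medium rows require a balls-into-bins bound and a second partition, in which they become heavy.

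Our proof uses none of these steps. We bound the sampling variance of a block by a sum over *pairs of distinct rows* in it. A row never contributes on its own, however large it is, and every pair shares a block with probability $1/m$. All rows can therefore be treated alike.

The ingredients have well-known precedents. Estimating $A^Tu$ without bias inside a sampled subspace, for each top left-singular vector $u$, is the method of Frieze, Kannan and Vempala [6] (see also [5]). Theorem 1.1 matches the bound it gives for length-squared row sampling. Forming random groups and making one size-proportional draw from each is the survey design of Rao, Hartley and Cochran [10], and bounding a variance by counting colliding pairs is familiar from CountSketch [3]. Unbiased sampling of singular components appears in [2, 7, 12]. In the one-shot sketch, the vectors being sampled themselves depend on the partition. Our contribution is to observe that Bessel's inequality eliminates them from the variance, after which Lagrange's identity leaves a sum over colliding pairs.

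## 2 Proof of Theorem 1.1

### 2.1 Preliminaries

We start with a standard property of SCW [4], and include its proof.

**Lemma 2.1.** *If $X$ has rank at most $k$ and its rows lie in the row-space of $SA$, then $\|A-\mathrm{SCW}(S,A)\|_F\le\|A-X\|_F$.*

*Proof.* Write $X=YQ^T$, where $Y=XQ$ has rank at most $k$. By the Pythagorean identity,
$$\|A-YQ^T\|_F^2=\|A-AQQ^T\|_F^2+\|AQ-Y\|_F^2.$$
Among matrices $Y$ of rank at most $k$, this is minimized by $[AQ]_k$. □

### 2.2 Recovering a Single Direction

The next lemma shows that any fixed combination of the rows of $A$ is close, on average, to the row-space of $SA$. For $x\in\mathbb{R}^n$, let $x_I$ denote its restriction to the coordinates in $I$.

**Lemma 2.2** (recovery of one direction)**.** *For every fixed unit vector $x\in\mathbb{R}^n$, there is a random vector $z$, always in the row-space of $SA$, such that*
$$\mathbb{E}\,\|z-A^Tx\|_2^2\le\frac1m\|A\|_F^2.$$

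*Proof.* First fix the partition and the SVDs of the blocks, and let $\mathbb{E}'$ denote expectation over the draws in step 2. If block $j$ draws the index $\ell$, then the $j$th row of $SA$ is $w_{j,\ell}^TB_j=\beta_{j,\ell}y_{j,\ell}^T$. We rescale this row to
$$z_j=\frac{w_{j,\ell}^Tx_{I_j}}{p_{j,\ell}}\cdot\beta_{j,\ell}\,y_{j,\ell},$$
taking $z_j=0$ for an empty or zero block. Then $z=\sum_jz_j$ lies in the row-space of $SA$. Averaging over $\ell$ gives
$$\mathbb{E}'z_j=\sum_\ell(w_{j,\ell}^Tx_{I_j})\,\beta_{j,\ell}\,y_{j,\ell}=B_j^Tx_{I_j}.$$
Since $\beta_{j,\ell}^2/p_{j,\ell}=\|B_j\|_F^2$ and the vectors $w_{j,\ell}$ of a block are orthonormal,
$$\mathbb{E}'\|z_j\|_2^2=\|B_j\|_F^2\sum_\ell(w_{j,\ell}^Tx_{I_j})^2\le\|B_j\|_F^2\,\|x_{I_j}\|_2^2.$$
Under our conditioning the $z_j$ are independent, so their variances add. Their means sum to $A^Tx$, and therefore
$$\mathbb{E}'\|z-A^Tx\|_2^2\le\sum_{j=1}^m\Big(\|B_j\|_F^2\,\|x_{I_j}\|_2^2-\|B_j^Tx_{I_j}\|_2^2\Big)=\sum_{j=1}^m\ \sum_{i,i'\in I_j}c_{i,i'},\tag{2}$$
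where $c_{i,i'}=\|a_i\|_2^2\,x_{i'}^2-x_ix_{i'}\,a_i^Ta_{i'}$.

Now average over the partition. The numbers $c_{i,i'}$ do not depend on it, and $c_{i,i}=0$ for every $i$. Any two distinct indices share a block with probability exactly $1/m$. Hence eq. (2) yields
$$\mathbb{E}\,\|z-A^Tx\|_2^2\le\frac1m\sum_{i,i'=1}^nc_{i,i'}=\frac1m\Big(\|A\|_F^2-\|A^Tx\|_2^2\Big)\le\frac1m\|A\|_F^2.\qquad\square$$

### 2.3 Putting Everything Together

Let $u_1,\ldots,u_k$ be the top left-singular vectors of $A$, so that $A_k=\sum_{t=1}^ku_tu_t^TA$. Let $z^{(t)}$ be the vector given by Lemma 2.2 for $x=u_t$, and set
$$X=\sum_{t=1}^ku_t\,(z^{(t)})^T.$$
This matrix has rank at most $k$, and its rows lie in the row-space of $SA$. In the decomposition
$$A-X=(A-A_k)+\sum_{t=1}^ku_t\,(A^Tu_t-z^{(t)})^T,$$
the $k+1$ summands have mutually orthogonal column-spaces. By Lemmas 2.1 and 2.2,
$$\begin{aligned}\mathbb{E}\,\|A-\mathrm{SCW}(S,A)\|_F^2\le\mathbb{E}\,\|A-X\|_F^2&=\|A-A_k\|_F^2+\sum_{t=1}^k\mathbb{E}\,\|A^Tu_t-z^{(t)}\|_2^2\\&\le\|A-A_k\|_F^2+\frac km\|A\|_F^2.\end{aligned}$$

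This is the first claim. For the second, we may assume $A\ne0$. The excess error $\|A-\mathrm{SCW}(S,A)\|_F^2-\|A-A_k\|_F^2$ is nonnegative, because the output of SCW has rank at most $k$. By Markov's inequality, it exceeds $\epsilon\|A\|_F^2$ with probability at most $k/(\epsilon m)\le\delta$. This proves Theorem 1.1. □

## 3 Additional Results

**Limited independence.** The proof used the distribution of the partition only through the collision probability $1/m$. Theorem 1.1 therefore remains true when the rows are assigned to blocks by a pairwise independent uniform hash function.

**Tightness.** The one-shot sketch needs $\Omega(k/\epsilon)$ rows, whether it uses one partition or two.

**Proposition 3.1.** *Let $k\ge2$, $0<\epsilon\le1/6$ and $m\le(k-1)/(12\epsilon)$. There is a matrix $A$ for which a one-shot sketch with $m$ blocks, or a stack of two with $m$ blocks in total, satisfies eq. (1) with probability at most $2/3$.*

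*Proof.* Choose distinct numbers $q_2,\ldots,q_k$ in the open interval $\big(\frac{2\epsilon}{k-1},\frac{3\epsilon}{k-1}\big)$. Let $q_1=1-\sum_{t\ge2}q_t$, which exceeds $1/2$ and so differs from the others. Let $A$ consist of $N$ copies of each row $\sqrt{q_t/N}\,e_t^T$, where $e_1,\ldots,e_k$ is the standard basis of $\mathbb{R}^k$. Then $\|A\|_F=1$ and $A_k=A$.

Each $B_j^TB_j$ is diagonal. By the law of large numbers, $B_j^TB_j/\|B_j\|_F^2$ tends in probability to $\mathrm{diag}(q_1,\ldots,q_k)$ as $N\to\infty$. So for large $N$, with probability at least $5/6$, every one of these normalized matrices has distinct diagonal entries, of which the last $k-1$ sum to at most $3\epsilon$. Condition on any such outcome of step 1.

Every block now contributes a multiple of some $e_t$ to $SA$. The expected number of blocks that contribute one of $e_2,\ldots,e_k$ is at most $3\epsilon m\le(k-1)/4$. The squared error of SCW is the sum of $q_t$ over the directions that no block contributes. Thus eq. (1) requires at least $(k-1)/2$ of $e_2,\ldots,e_k$ to appear, which by Markov's inequality has conditional probability at most $1/2$. The overall success probability is at most $1/6+1/2=2/3$. □

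## References

[1] Ainesh Bakshi and David P. Woodruff. Sublinear time low-rank approximation of distance matrices. In *Advances in Neural Information Processing Systems*, 2018.

[2] Leighton Pate Barnes, Stephen Cameron, and Benjamin Howard. On unbiased low-rank approximation with minimum distortion. *arXiv preprint arXiv:2505.09647*, 2025.

[3] Moses Charikar, Kevin Chen, and Martin Farach-Colton. Finding frequent items in data streams. In *International Colloquium on Automata, Languages and Programming*, 2002.

[4] Kenneth L. Clarkson and David P. Woodruff. Numerical linear algebra in the streaming model. In *ACM Symposium on Theory of Computing*, 2009.

[5] Amit Deshpande, Luis Rademacher, Santosh Vempala, and Grant Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

[6] Alan Frieze, Ravi Kannan, and Santosh Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6):1025–1041, 2004.

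[7] Zengfeng Huang, Xuemin Lin, Wenjie Zhang, and Ying Zhang. Communication-efficient distributed covariance sketch, with application to distributed PCA. *Journal of Machine Learning Research*, 22(80):1–38, 2021.

[8] Piotr Indyk, Ali Vakilian, and Yang Yuan. Learning-based low-rank approximations. In *Advances in Neural Information Processing Systems*, 2019.

[9] Piotr Indyk, Tal Wagner, and David P. Woodruff. Few-shot data-driven algorithms for low rank approximation. In *Advances in Neural Information Processing Systems*, 2021. With supplementary material.

[10] J. N. K. Rao, H. O. Hartley, and W. G. Cochran. On a simple procedure of unequal probability sampling without replacement. *Journal of the Royal Statistical Society, Series B*, 24(2):482–491, 1962.

[11] Tamás Sarlós. Improved approximation algorithms for large matrices via random projections. In *IEEE Symposium on Foundations of Computer Science*, 2006.

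[12] Hongyi Wang, Scott Sievert, Shengchao Liu, Zachary Charles, Dimitris Papailiopoulos, and Stephen Wright. ATOMO: Communication-efficient learning via atomic sparsification. In *Advances in Neural Information Processing Systems*, 2018.
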